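# The shutdown time of sparse optimal controls for the infinite horizon Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Optimal controls which bring a two-dimensional Navier-Stokes flow to rest are known to shut down in finite time if the cost contains a sparsity term with weight $\beta>0$. It is shown that the largest shutdown time over a ball of initial data centered at zero is $\mu^{-1}\log(1/\beta)+O(1)$ as $\beta\to0$. With a Tikhonov term, $\mu^2$ is the first eigenvalue of the squared Stokes operator with a potential on the control region. Without it, and for a smooth region which is either interior or a neighborhood of the wall, the potential is replaced by a clamping condition. In this second case, under an $L^2$ norm constraint and for a nonempty open set of initial data, the controls saturate the constraint during the first three eighths of their lifetime and are singular during the remaining five eighths, up to sets of times of bounded measure. The last result requires a nondegeneracy condition on the eigenfunctions, which always holds for a neighborhood of the wall.

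**KEYWORDS**
Infinite horizon optimal control, Navier-Stokes equations, sparse controls, shutdown time, singular arcs, plate eigenvalues.

**AMS CLASSIFICATION**
49K20, 49J30, 35Q30, 35B40

## 1. Introduction

We study, for small $\beta>0$, the problem of bringing a viscous fluid to rest,

$$(\mathrm P_\beta)\qquad \min_{u(t)\in\mathbf K\text{ for a.a. }t\in I}J_\beta(u),$$

where $I=(0,\infty)$,

$$J_\beta(u)=\frac12\int_I\|y_u(t)\|^2_{\mathbf L^2(\Omega)}\,dt+\frac\alpha2\int_I\|u(t)\|^2_{\mathbf L^2(\omega)}\,dt+\beta\int_I\|u(t)\|_{\mathbf L^2(\omega)}\,dt,$$

and $y_u$ solves

$$\begin{cases}\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=\chi_\omega u,\quad \operatorname{div}y=0\quad\text{in }\Omega\times I,\\ y=0\ \text{ on }\Gamma\times I,\qquad y(0)=y_0\ \text{ in }\Omega.\end{cases}\tag{1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain with $C^3$ boundary $\Gamma$, the set $\omega\subset\Omega$ has positive measure, $\nu>0$, $\alpha\ge0$, and $y_0\in\mathbf H^1_0(\Omega)$ is divergence free. The controls belong to $L^2_{\rm loc}([0,\infty);\mathbf L^2(\omega))$, and

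$$\mathbf K=\{v\in\mathbf L^2(\omega):\|v\|_{\mathbf L^\sigma(\omega)}\le\gamma\},\qquad\gamma>0,\quad\sigma\in[1,\infty].$$

If $\alpha=0$, we assume that $\sigma\ge2$ and that the following condition holds.

**(G)** $\Omega$ is the disjoint union of $\omega$, $S$ and $O$. The sets $\omega$ and $O$ are open and nonempty, and one of them is compactly contained in $\Omega$ and has the $C^\infty$ boundary $S$.

Casas and Kunisch [6] proved that $(\mathrm P_\beta)$ has solutions, and that the *shutdown time*

$$T(u)=\inf\{t\ge0:u=0\text{ a.e. in }(t,\infty)\}$$

of each of them is finite. Their argument rests on the convergence of the adjoint state to zero and gives no estimate of $T(u)$. We ask how long the control stays on, and what it does in the meantime.

The answer involves the Stokes operator $A$ and the number $\mu>0$ defined by

$$\mu^2=\min_{\zeta\ne0}\frac{\|A\zeta\|^2_{\mathbf L^2(\Omega)}+\frac1\alpha\|\zeta\|^2_{\mathbf L^2(\omega)}}{\|\zeta\|^2_{\mathbf L^2(\Omega)}}\ \text{ if }\alpha>0,\qquad \mu^2=\min_{\zeta\ne0,\ \zeta|_\omega=0}\frac{\|A\zeta\|^2_{\mathbf L^2(\Omega)}}{\|\zeta\|^2_{\mathbf L^2(\Omega)}}\ \text{ if }\alpha=0.\tag{2}$$

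Every global minimizer, for initial data of any size, satisfies $T(u)\le\mu^{-1}\log(1/\beta)+O(1)$ (Theorem 3.4). Equality holds on a nonempty open set of data, which we call regular (Theorem 4.3). The leading term does not depend on $\gamma$ or $\sigma$. It remains logarithmic for $\alpha=0$, although the control is then free of cost in the limit and (1) is locally null controllable from $\omega$ in arbitrarily short time [9].

The second result concerns $\alpha=0$ and $\sigma=2$. For regular data, and under the condition (N) of Section 2, we prove that

$$\|u(t)\|_{\mathbf L^2(\omega)}=\gamma\ \text{ for }t<\tfrac38T(u),\qquad 0<\|u(t)\|_{\mathbf L^2(\omega)}<\gamma\ \text{ for }\tfrac38T(u)<t<T(u),$$

except on a set of times whose measure stays bounded as $\beta\to0$ (Theorem 5.1). Hence the control spends most of its lifetime in the singular case $\|\varphi(t)\|_{\mathbf L^2(\omega)}=\beta$, where $\varphi$ is the adjoint state. In this case the sparsity relations of [6] do not determine it. Condition (N) always holds if $O\Subset\Omega$. If $\omega\Subset\Omega$ and $O$ is connected, it holds after an arbitrarily small enlargement of $\omega$.

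The fraction $3/8$ is independent of the viscosity and the geometry, for the following heuristic reason. When the flow has size $a\approx e^{-\mu t}$, the adjoint state enters $\omega$ only in a layer of some width $\delta$, with $\|\varphi\|_{\mathbf L^2(\omega)}\approx a\delta^{5/2}$ and $\|u\|_{\mathbf L^2(\omega)}\approx a\delta^{-3/2}$. Saturation therefore ends when $a^8\approx\gamma^5\beta^3$, while the shutdown occurs when $a\approx\beta$.

The proofs have to deal with two difficulties. The problem is not convex, and we assume neither uniqueness nor a second order condition. Moreover, for $\alpha=0$ the control depends discontinuously on the adjoint state and remains of size $\gamma$ while the flow becomes exponentially small. Thus the optimality system cannot be linearized at the origin. We use its monotonicity instead, together with trace inequalities on $S$.

Let us relate this to earlier work. Shutdown in finite time was established for semilinear parabolic equations in [4,5], and sparse infinite horizon control of ordinary differential equations was studied in [13]. Quantitative bounds are available in finite dimensions: see [17] for discrete-time plants, and [7] for dynamics which are homogeneous in the control. In [7] the constraint is saturated up to the shutdown. Switching points for the one-dimensional heat equation on a finite horizon are analyzed in [20], and second order conditions for infinite horizon problems without Tikhonov term in [3]. We know of no earlier asymptotic formula for the shutdown time, or for the duration of saturation, for a partial differential equation.

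Several tools are borrowed. Parabolic optimality systems were written as equations of second order in time and fourth order in space in [12,16]. The proof of Lemma 3.5 follows the theory of second order equations with monotone operators [1,2]. The splitting in Theorem 3.6 is familiar from turnpike theory [19], and its conclusion is analogous to the asymptotics of Foias and Saut [10] for the free flow. For the classical theory of cheap control we refer to [14,15].

Section 2 treats the eigenvalue problems (2). Section 3 contains the upper bound and an expansion of the adjoint state. The lower bound is proved in Section 4, and the case $\alpha=0$, $\sigma=2$ is analyzed in Section 5. Two lemmas of Section 2 are proved in the Appendix.

### Notation

The norm and inner product of $\mathbf L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Functions on $\omega$ are extended by zero. The spaces $\mathbf H$ and $\mathbf V$ are the closures of the divergence free test fields in $\mathbf L^2(\Omega)$ and $\mathbf H^1_0(\Omega)$, and $P$ is the orthogonal projection onto $\mathbf H$. The operator $A=-\nu P\Delta$ has first eigenvalue $\lambda_1$. Its domain $\mathbf D=\mathbf H^2(\Omega)\cap\mathbf V$ is normed by $\|A\cdot\|$.

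We set $B(y,z)=P[(y\cdot\nabla)z]$ and $\tilde B(y,\zeta)=P[(\nabla\zeta+\nabla\zeta^T)y]$. Integration by parts and the inequalities of Sobolev and Agmon give

$$\begin{gathered}|(B(y,z),\zeta)|+|(B(z,y),\zeta)|\le C\|y\|_{\mathbf L^4}\|z\|\|A\zeta\|,\qquad\|B(y,y)\|\le C\|y\|\|Ay\|,\\ \|\tilde B(y,\zeta)\|\le C\min\{\|y\|_{\mathbf L^4}\|A\zeta\|,\ \|y\|\|\nabla\zeta\|_{\mathbf L^\infty}\}.\end{gathered}\tag{3}$$

We write $\rho=\|y_0\|_{\mathbf V}$ and suppose that $0<\rho\le R$. The positive constants $C$, $\kappa$, $t_0$ depend on $\Omega,\omega,\nu,\alpha,\gamma,\sigma,R$, but never on $\beta$ or on the chosen minimizer. In the course of the proofs $C$ and $t_0$ may increase, and $\kappa$ may decrease, finitely many times.

## 2. Analysis of the eigenvalue problem

Define a space $\mathbf Z$ and a form $q$ on it by

$$\begin{aligned}&\mathbf Z=\mathbf D,&&q(z,\zeta)=(Az,A\zeta)+\tfrac1\alpha(\chi_\omega z,\zeta)&&\text{if }\alpha>0,\\&\mathbf Z=\{z\in\mathbf D:z=0\text{ in }\omega\},&&q(z,\zeta)=(Az,A\zeta)&&\text{if }\alpha=0.\end{aligned}$$

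Let $\Pi$ be the orthogonal projection of $\mathbf D$ onto $\mathbf Z$. Let $P_Z$ be the orthogonal projection of $\mathbf H$ onto the closure $\mathbf H_Z$ of $\mathbf Z$.

The form $q$ defines a positive self-adjoint operator $M^2$ in $\mathbf H_Z$ with compact inverse, and $\|Mz\|^2=q(z,z)$ on $D(M)=\mathbf Z$. The first eigenvalue of $M$ is $\mu$. We denote its eigenspace by $\mathcal E$, the orthogonal projection of $\mathbf H$ onto $\mathcal E$ by $Q$, and the next distinct eigenvalue by $\mu_2$. Finally we put $G=M^{-2}P_Z$, so that $q(GF,\zeta)=(F,\zeta)$ for $F\in\mathbf H$ and $\zeta\in\mathbf Z$.

**Lemma 2.1.** *We have $\mu>\lambda_1$, and $\|e\|\le C\|e-\mu^2A^{-2}e\|$ for all $e\in\mathcal E$.*

*Proof.* Suppose that $e\in\mathcal E$ and $e=\mu^2A^{-2}e$. Then $Ae=\mu e$, hence $q(e,e)=\|Ae\|^2$, and $e$ vanishes in $\omega$ in both cases. Eigenfunctions of $A$ are real analytic in $\Omega$, so $e=0$. The inequality follows because $\dim\mathcal E<\infty$. Clearly $\mu\ge\lambda_1$, and equality would imply $Ae=\mu e$ on $\mathcal E$. □

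In the rest of this section $\alpha=0$. We fix thin smooth collars $O_1\subset O$ and $\omega_1\subset\omega$ of $S$, with closures in $\Omega$. If $U$ is one of them and $0\le j<k$, the trace theorem and interpolation give

$$\|\nabla^jf\|_{L^2(S)}\le C\|f\|_{L^2(U)}^{1-\theta}\|f\|_{H^k(U)}^{\theta},\qquad\theta=\frac{2j+1}{2k}.\tag{4}$$

**Lemma 2.2.** *Let $\alpha=0$, $F\in\mathbf H$ and $z=GF$. Then, for all $\zeta,v\in\mathbf D$,*

$$\|z\|_{\mathbf H^4(O_1)}\le C\|F\|,\tag{5}$$

$$|(F,\zeta)-(Az,A\zeta)|\le C\|F\|\,\|\chi_\omega\zeta\|^{1/4}\|A\zeta\|^{3/4},\tag{6}$$

$$\|\Delta z\|_{\mathbf L^2(S)}\le C\|v-Az\|^{3/4}(\|Av\|+\|F\|)^{1/4},\tag{7}$$

*where the trace of $\Delta z$ is taken from $O$.*

The proof is given in the Appendix. Taking $\zeta-\Pi\zeta$ for both $F$ and $\zeta$ in (6), we obtain

$$\|\zeta-\Pi\zeta\|\le C\|\chi_\omega\zeta\|^{1/4}\|A\zeta\|^{3/4}\qquad\forall\zeta\in\mathbf D.\tag{8}$$

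Every $e\in\mathcal E$ satisfies $e=\mu^2Ge$ and hence belongs to $\mathbf H^4(O_1)$. The following condition is needed only in Section 5.

**(N)** For every $e\in\mathcal E\setminus\{0\}$, the trace of $\Delta e$ on $S$ is not identically zero.

**Lemma 2.3.** *If $O\Subset\Omega$, then* (N) *holds. If $\omega\Subset\Omega$ and $O$ is connected, then there is $s_0>0$ such that* (N) *holds for the control region $\omega_s=\{x:\operatorname{dist}(x,\omega)<s\}$ for a dense set of $s\in(0,s_0)$.*

This lemma is also proved in the Appendix.

## 3. Analysis of the optimality system

A solution of $(\mathrm P_\beta)$ always means a global minimizer. We use the following result from [6, Theorems 3.1, 3.2 and 3.5].

**Theorem 3.1.** *For $\beta>0$, problem $(\mathrm P_\beta)$ has a solution. For every solution $u$, with state $y$, there exists $\varphi\in L^2(I;\mathbf D)\cap H^1(I;\mathbf H)\cap L^\infty(I;\mathbf W^{1,\infty}(\Omega))$ such that*

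$$y'+Ay+B(y,y)=Pu,\qquad-\varphi'+A\varphi=y+g,\qquad g=\tilde B(y,\varphi).\tag{9}$$

*For almost all $t$, $u(t)$ minimizes $v\mapsto(\varphi(t),v)+\frac\alpha2\|v\|^2+\beta\|v\|$ over $\mathbf K$.*

Since $y_0\in\mathbf V$ and $u\in L^2(I;\mathbf L^2(\omega))$, the state also belongs to $L^2(I;\mathbf D)\cap H^1(I;\mathbf H)$. We fix such a triple $(u,y,\varphi)$ and write $T=T(u)$ and $p(t)=\|\chi_\omega\varphi(t)\|$. The minimum property implies, for almost all $t$ and $\tau$,

$$u(t)=0\ \text{ if }p(t)<\beta,\qquad(u(t),\varphi(t))\le0,\qquad(u(t)-u(\tau),\varphi(t)-\varphi(\tau))\le0.\tag{10}$$

**Lemma 3.2.** *We have*

$$\int_t^\infty\|y\|^2\le C\rho^2e^{-2\lambda_1t},\qquad\|y(t)\|_{\mathbf V}+\int_t^{t+1}(\|u\|^2+\|Ay\|^2+\|y'\|^2)\le C\qquad\forall t\ge0,\tag{11}$$

$$\|y(t)\|_{\mathbf L^4}+\|\varphi(t)\|_{\mathbf W^{1,\infty}}\le C\rho^{1/4}e^{-\kappa t}\qquad\forall t\ge t_0.\tag{12}$$

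*If $\rho$ is small enough, then* (12) *holds for all $t\ge0$.*

*Proof.* We compare $u$ with $u\chi_{(0,t)}$. The norm of the free flow decays at least at the rate $\lambda_1$, so $\int_t^\infty\|y\|^2\le\|y(t)\|^2/(2\lambda_1)$. This differential inequality gives the first estimate.

The bound for $u$ follows from $J_\beta(u)\le J_\beta(0)$ if $\alpha>0$, and from $\sigma\ge2$ if $\alpha=0$. The rest of (11) follows from the energy and enstrophy inequalities and the uniform Gronwall lemma [18, Chapter III]. Hence

$$\|y(t)\|^2\le\int_t^{t+1}(\|y\|^2+2\|y\|\|y'\|)\le C\rho e^{-\lambda_1t}.$$

Since $\|y\|_{\mathbf L^4}^2\le C\|y\|\|y\|_{\mathbf V}$, this proves (12) for $y$ and all $t\ge0$.

The Stokes semigroup is analytic and exponentially stable on the solenoidal fields of $\mathbf L^4(\Omega)$, and the domain of its generator is contained in $\mathbf W^{2,4}(\Omega)$ [8]. By interpolation, $\|e^{-\tau A}Pf\|_{\mathbf W^{1,\infty}}\le C\tau^{-3/4}\|f\|_{\mathbf L^4}$. We apply this to $\varphi(t)=\int_t^\infty e^{-(\tau-t)A}(y+g)\,d\tau$. The finite quantity $k(t)=\sup_{\tau\ge t}\|\varphi(\tau)\|_{\mathbf W^{1,\infty}}$ then satisfies

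$$k(t)\le C\rho^{1/4}e^{-\kappa t}(1+k(t)).$$

The last term is absorbed if $t$ is large or $\rho$ is small. □

We introduce

$$w=A\varphi-y=\varphi'+g,\qquad N=(y,\varphi)-\|A^{1/2}\varphi\|^2=-(w,\varphi),\qquad E=\|A\varphi\|^2+\|\varphi'\|^2-(u,\varphi).$$

The deviation from the linear problem associated with $q$ is measured by

$$d=\|\alpha u+\chi_\omega\varphi\|,\ \ m=0\quad\text{if }\alpha>0,\qquad\quad d=\|\varphi-\Pi\varphi\|,\ \ m=(p-\beta)^+\quad\text{if }\alpha=0.$$

**Lemma 3.3.** *For almost all $t\ge t_0$, and for almost all $t\ge0$ if $\rho$ is small enough,*

$$|N'+E|\le\min\{\tfrac12,Ce^{-\kappa t}\}E,\tag{13}$$

$$\|\varphi(t)\|^2+\int_t^\infty(E+\|y\|^2)\le CN(t),\qquad N\le C\|y\|^2,\qquad\|y\|^2\le CE,\tag{14}$$

$$d\le C(\beta+m)^{1/4}\|A\varphi\|^{3/4},\qquad m^2\le C\rho^{1/4}e^{-\kappa t}E,\qquad d\le\beta\ \text{ if }\alpha>0.\tag{15}$$

*Proof.* Let $\tilde y,\tilde\varphi\in L^2(I;\mathbf D)\cap H^1(I;\mathbf H)$ satisfy $\tilde y'+A\tilde y=\tilde f$ and $-\tilde\varphi'+A\tilde\varphi=\tilde y+\tilde g$. Differentiating and eliminating $\tilde y$, we get

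$$\frac d{dt}\big[(\tilde y,\tilde\varphi)-\|A^{1/2}\tilde\varphi\|^2\big]=-\|A\tilde\varphi\|^2-\|\tilde\varphi'\|^2+(\tilde f,\tilde\varphi)+(\tilde g,A\tilde\varphi-\tilde\varphi').\tag{16}$$

The adjoint equation and (3) give $\|y\|^2\le CE$. Then (13) follows from (16), (3) and (12). Since $N(t)\to0$ as $t\to\infty$, we obtain $\int_t^\infty E\le2N(t)$, and therefore $\|\varphi(t)\|^2\le2\int_t^\infty\|\varphi\|\|\varphi'\|\le CN(t)$. Together with $N\le\|y\|\|\varphi\|$, this proves (14).

Let $\alpha>0$. By (12), the unconstrained minimizer $-\alpha^{-1}(1-\beta/p)^+\chi_\omega\varphi$ belongs to $\mathbf K$, and so it equals $u$. Thus $d=\min\{p,\beta\}\le\beta^{1/4}p^{3/4}$.

Let $\alpha=0$. The bound for $d$ is (8). Comparing $u(t)$ with $-\gamma|\omega|^{-1/\sigma}\chi_\omega\varphi/\|\varphi\|_{\mathbf L^\infty}\in\mathbf K$, we find

$$p(p-\beta)\le-C\|\varphi\|_{\mathbf L^\infty}(u,\varphi).$$

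With (12), this gives the bound for $m$. □

**Theorem 3.4.** *For $t\ge\tau\ge t_0$ we have*

$$N(t)^{1/2}\le C\big(N(\tau)^{1/2}e^{-\mu(t-\tau)}+\beta\big),\qquad N(t_0)\le C\rho^2,\tag{17}$$

$$T\le\tau+\frac1\mu\log^+\frac{N(\tau)^{1/2}}\beta+C.\tag{18}$$

*In particular, every solution of $(\mathrm P_\beta)$ with $\beta>0$ and $\|y_0\|_{\mathbf V}\le R$ satisfies*

$$T(u)\le\frac1\mu\log^+\frac{\|y_0\|_{\mathbf V}}\beta+C.\tag{19}$$

*Proof.* If $\alpha>0$, then

$$\mu^2\|\varphi\|^2\le q(\varphi,\varphi)=\|A\varphi\|^2-(u,\varphi)+\alpha^{-1}(\alpha u+\chi_\omega\varphi,\varphi).$$

If $\alpha=0$, then $\mu\|\varphi\|\le\|A\Pi\varphi\|+\mu d\le\|A\varphi\|+\mu d$, and $d\le C\|A\varphi\|$. In both cases $\mu^2\|\varphi\|^2\le\|A\varphi\|^2-(u,\varphi)+CdE^{1/2}$. Using (15) and $\|g\|\le Ce^{-\kappa t}E^{1/2}$, we deduce

$$2\mu N\le\|w\|^2+\mu^2\|\varphi\|^2\le E+Ce^{-\kappa t}E+C\beta^{1/4}E^{7/8}.$$

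It follows that

$$E\ge2\mu N-Ce^{-\kappa t}N-C\beta^{1/4}N^{7/8}.$$

Indeed, this is trivial if $E\ge2\mu N$, and otherwise we replace $E$ by $2\mu N$ in the error terms. By (13), as long as the nonincreasing function $n=N^{1/8}$ is positive,

$$n'\le-\frac\mu4n+Ce^{-\kappa t}n+C\beta^{1/4}.$$

Gronwall's inequality gives the first part of (17). Further, $N(t_0+1)\le\int_{t_0}^{t_0+1}N\le C\rho^2$ by (14) and (11), and we increase $t_0$ by one.

At $t_1=\tau+\mu^{-1}\log^+(N(\tau)^{1/2}/\beta)$ we thus have $N(t_1)\le C\beta^2$. From (13) and (14) we also get $N'\le-\kappa N$. Hence $p(t)^2\le C\beta^2e^{-\kappa(t-t_1)}<\beta^2$ for $t>t_1+C$. Now (10) yields (18), and the choice $\tau=t_0$ gives (19). □

The next lemma bounds the time derivatives by the size of the flow, even when $u$ is not small.

**Lemma 3.5.** *For $t\ge t_0$ we have*

$$\|A\varphi(t)\|^2+\|y(t)\|^2+\int_t^\infty(\|A\varphi'\|^2+\|\varphi''\|^2+\|y'\|^2)\le CN(t-1).\tag{20}$$

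*Proof.* Let $\delta$ denote the forward difference quotient in time with step $h\in(0,1)$. Put

$$E_h=\|A\delta\varphi\|^2+\|\delta\varphi'\|^2,\qquad N_h=(\delta y,\delta\varphi)-\|A^{1/2}\delta\varphi\|^2.$$

By (3) and (12),

$$\|\delta g\|\le Ce^{-\kappa t}(\|\delta y\|+\|A\delta\varphi\|),\qquad|(\delta[B(y,y)],\delta\varphi)|\le Ce^{-\kappa t}\|\delta y\|\|A\delta\varphi\|.$$

Since $\delta y=A\delta\varphi-\delta\varphi'-\delta g$, we get $\|\delta y\|^2\le CE_h$ for large $t$. Moreover $(\delta u,\delta\varphi)\le0$ by (10). Hence, after increasing $t_0$, identity (16) gives

$$N_h'\le-\tfrac12E_h,\qquad|N_h|\le CE_h^{1/2}\|\delta\varphi\|\qquad\text{in }(t_0-1,\infty).$$

Let $\eta$ vanish before $t-1$, equal one after $t$, and be affine in between. Then $\frac12\int\eta^2E_h\le2\int\eta\eta'N_h$, and consequently

$$\int_t^\infty E_h\le C\int_{t-1}^t\|\delta\varphi\|^2\le C\int_{t-1}^\infty\|\varphi'\|^2\le CN(t-1).$$

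Letting $h\to0$ proves the integral estimate. The pointwise estimates follow from it, (14), and the embedding $H^1(t,\infty)\subset L^\infty(t,\infty)$. □

We now define

$$t_\beta=\frac1\mu\log\frac\rho\beta,\quad a(t)=\rho e^{-\mu t},\quad\epsilon(t)=e^{-\kappa t}+e^{-\kappa(t_\beta-t)},\quad c=\frac{Q\varphi(t_\beta/2)}{a(t_\beta/2)}\in\mathcal E.\tag{21}$$

Observe that $\beta/a(t)=e^{-\mu(t_\beta-t)}$. From here on we suppose that $t_\beta\ge2t_0\ge2$.

**Theorem 3.6.** *We have $\|c\|\le C$ and, in $[t_0,t_\beta]$,*

$$\|\varphi-ac\|\le Ca\epsilon,\qquad N\le Ca^2(\|c\|+\epsilon).\tag{22}$$

*Proof. Step I - A perturbed linear equation.* Since $|m'|\le\|\varphi'\|$, estimates (14) and (15) give $m(t)^2\le2\int_t^\infty m\|\varphi'\|\le Ce^{-\kappa t}N(t)$. Together with (15), (17) and (20), this yields, for $t\in[t_0,t_\beta]$,

$$\|A\varphi\|+\|y\|+\|w\|\le Ca,\qquad\int_t^\infty\|w'\|^2\le Ca(t)^2,\qquad d+\|g\|\le Ca\epsilon.\tag{23}$$

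In particular $\|c\|\le C$, and the second estimate in (22) follows from the first.

Set $v=y+\varphi'$ and $F=w'-B(y,y)$. By Lemma 3.5 and (9), for almost all $t\ge t_0$ we have $v(t)\in\mathbf D$ and

$$A\varphi=v+g,\qquad Av=Pu+F.\tag{24}$$

Thus $q(\Pi\varphi-GF,\zeta)=(g,A\zeta)$ for all $\zeta\in\mathbf Z$ if $\alpha=0$. If $\alpha>0$, the term $\alpha^{-1}(\alpha u+\chi_\omega\varphi,\zeta)$ is added on the right. Also $\|GB(y,y)\|\le C\|y\|_{\mathbf L^4}\|y\|$ by (3). Therefore

$$\|\varphi-GF\|+\|\varphi-Gw'\|\le Ca\epsilon.\tag{25}$$

*Step II - Stable and unstable parts.* The functions $X_\pm=M^{-1}P_Z\varphi\pm Gw$ satisfy $\|X_\pm\|\le Ca$ and

$$X_\pm'\mp MX_\pm=-M^{-1}P_Zg\mp P_Z(\varphi-Gw').$$

The right-hand side has norm at most $Ca\epsilon$. We take $\kappa<\min\{\mu,\mu_2-\mu\}$ and note that $\epsilon(\tau)\le e^{\kappa|t-\tau|}\epsilon(t)$. Integrating backward from $t_\beta$ and forward from $t_0$, respectively, we obtain

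$$\|X_+(t)\|\le Ce^{-\mu(t_\beta-t)}a(t_\beta)+C\int_t^{t_\beta}e^{-\mu(\tau-t)}a\epsilon\,d\tau\le Ca(t)\epsilon(t),$$

$$\|X_-(t)-QX_-(t)\|\le Ce^{-\mu_2(t-t_0)}a(t_0)+C\int_{t_0}^te^{-\mu_2(t-\tau)}a\epsilon\,d\tau\le Ca(t)\epsilon(t).$$

Finally, $\|(QX_-/a)'\|\le C\epsilon$, and the integral of $\epsilon$ between $t$ and $t_\beta/2$ is at most $C\epsilon(t)$. Adding $X_+$ and $X_-$, we find $\tilde c\in\mathcal E$ with $\|\tilde c\|\le C$ and $\|M^{-1}(P_Z\varphi-a\tilde c)\|\le Ca\epsilon$.

*Step III - Conclusion.* Let $x=\Pi\varphi-a\tilde c$. Since $\|\varphi-\Pi\varphi\|\le d$, we have $\|M^{-1}x\|\le Ca\epsilon$. By (23), $\|Mx\|\le Ca$. Thus $\|x\|^2\le Ca^2\epsilon$, and after halving $\kappa$ we get $\|\varphi-a\tilde c\|\le Ca\epsilon$. In particular $\|c-\tilde c\|\le C\epsilon(t_\beta/2)\le C\epsilon(t)$, and (22) follows. □

## 4. Analysis of the shutdown time

The bound (19) is attained, up to a constant, exactly when the amplitude $c$ stays away from zero.

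**Lemma 4.1.** *We have*

$$C^{-1}e^{-2\mu(t_\beta-T)}-e^{-\kappa t_\beta}\le\|c\|\le Ce^{-\kappa(t_\beta-T)}.\tag{26}$$

*Proof.* We insert (22) into (18) with $\tau=t_\beta/2$. Since $a(\tau)/\beta=e^{\mu\tau}$ and $\kappa<\mu$, this gives

$$T\le t_\beta+\frac1{2\mu}\log\big(\|c\|+e^{-\kappa t_\beta/2}\big)+C.$$

After halving $\kappa$, this is the first inequality.

For the second we may assume that $T<t_\beta-1$. Let $t=\max\{T,t_\beta/2\}$. Then $u=0$ in $(t,t+1)$, and there (24) reads

$$\varphi-A^{-2}\varphi''=A^{-1}g+A^{-2}g'-A^{-2}B(y,y).$$

Fix a nonzero function $0\le\eta\in C_0^\infty(0,1)$. We multiply by $\eta(\cdot-t)$, integrate, and move the time derivatives onto $\eta$. By (3), (12), (22), (23) and $a''=\mu^2a$, the result is

$$\|c-\mu^2A^{-2}c\|\le C\epsilon(t)\le Ce^{-\kappa(t_\beta-t)}.$$

We conclude with Lemma 2.1 and $t_\beta-t\ge(t_\beta-T)/2$. □

**Definition 4.2.** A datum $y_0\in\mathbf V$ is called *regular* if there are a neighborhood $\mathcal U$ of $y_0$ in $\mathbf V$ and numbers $L,\beta_0>0$ such that $T(u)\ge\mu^{-1}\log(1/\beta)-L$ for every solution $u$ of $(\mathrm P_\beta)$ with $0<\beta<\beta_0$ and initial datum in $\mathcal U$.

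The regular data form an open set. By (19), each of them satisfies $T(u)=\mu^{-1}\log(1/\beta)+O(1)$. The next theorem gives a criterion for data of any size. It also shows that small data are regular in all directions outside a proper closed subspace.

**Theorem 4.3.** (i) *The datum $y_0$ is regular if every optimal state of the problem $(\mathrm P_0)$ satisfies*

$$\limsup_{t\to\infty}e^{2\mu t}\int_t^\infty\|y\|^2>0.$$

(ii) *There is a continuous linear surjection $\ell:\mathbf H\to\mathcal E$ with the following property. For every $\theta>0$ there exists $r>0$ such that all elements of*

$$\mathcal C_{\theta,r}=\{y_0\in\mathbf V:\|\ell y_0\|>\theta\|y_0\|_{\mathbf V},\ \|y_0\|_{\mathbf V}<r\}$$

*are regular.*

*Proof.* (i) The assumption excludes $y_0=0$. Suppose that $y_0$ is not regular. By (26) there are $y_{0,n}\to y_0$, $\beta_n\to0$ and corresponding solutions $u_n$ with $c_n\to0$. By (11) and the Aubin-Lions lemma, along a subsequence $u_n\rightharpoonup u$ and $y_n\to y=y_u$ in $L^2(0,\tau;\mathbf L^2(\Omega))$ for every $\tau$. Moreover $u(t)\in\mathbf K$. From (14) and (22) we obtain

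$$\int_t^\infty\|y\|^2\le Ce^{-(2\mu+\kappa)t}\qquad\forall t\ge t_0.$$

This is a contradiction once we know that $u$ solves $(\mathrm P_0)$.

Let $\hat u$ be an admissible control with bounded support in time. Its states for the data $y_{0,n}$ converge on bounded intervals and have uniformly exponentially small tails. Hence

$$J_0(u)\le\liminf_{n\to\infty}J_{\beta_n}(u_n)\le\lim_{n\to\infty}J_{\beta_n}(\hat u)=J_0(\hat u),$$

where $J_{\beta_n}$ is evaluated with the datum $y_{0,n}$. For an arbitrary admissible $\hat u$ with $J_0(\hat u)<\infty$ we have

$$J_0(\hat u\chi_{(0,t)})\le J_0(\hat u)+\frac{\|y_{\hat u}(t)\|^2}{4\lambda_1},\qquad\liminf_{t\to\infty}\|y_{\hat u}(t)\|=0.\tag{27}$$

Thus $u$ is optimal.

(ii) Let $\mathbf W=L^2(I;\mathbf Z)\cap H^1(I;\mathbf H)$. For $z\in\mathbf H$, the Lax-Milgram theorem gives a unique $\varphi_z\in\mathbf W$ such that

$$\int_I\big[(\varphi_z',\zeta')+q(\varphi_z,\zeta)\big]\,dt+(A^{1/2}\varphi_z(0),A^{1/2}\zeta(0))=(z,\zeta(0))\qquad\forall\zeta\in\mathbf W.\tag{28}$$

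We set $\ell z=Q\varphi_z(0)$. Since $(Q\varphi_z)''=\mu^2Q\varphi_z$, we have $Q\varphi_z(t)=e^{-\mu t}\ell z$. For $e\in\mathcal E$ and $z=Ae+\mu e$, the solution of (28) is $e^{-\mu t}e$. Hence $\ell$ is surjective.

By (26) it suffices to find $r>0$ such that $\|c\|\ge r$ whenever $y_0\in\mathcal C_{\theta,r}$ and $\beta<r\rho$. If no such $r$ exists, there are sequences with

$$\rho_n\to0,\qquad\beta_n/\rho_n\to0,\qquad c_n\to0,\qquad\|\ell y_{0,n}\|>\theta\rho_n.$$

For large $n$, Lemmas 3.2 and 3.3 apply on all of $I$, and (14) gives $\int_IE_n\le C\rho_n^2$. Along a subsequence, $y_{0,n}/\rho_n\to z$ in $\mathbf H$ with $\ell z\ne0$, and $\varphi_n/\rho_n\rightharpoonup\hat\varphi$ in $L^2(I;\mathbf D)\cap H^1(I;\mathbf H)$.

If $\alpha=0$, then (15) gives $\int_Im_n^2=o(\rho_n^2)$, so that $\chi_\omega\hat\varphi=0$. If $\alpha>0$, it gives $\|\alpha u_n+\chi_\omega\varphi_n\|\le\beta_n=o(\rho_n)$. In both cases $\hat\varphi\in\mathbf W$. For $\zeta\in\mathbf W$ with bounded support, (9) implies

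$$\int_I(A\varphi_n-\varphi_n'-g_n,A\zeta-\zeta')\,dt=(y_{0,n},\zeta(0))+\int_I(u_n-B(y_n,y_n),\zeta)\,dt.$$

By (3) and (12), the terms with $g_n$ and $B$ are $O(\rho_n^{5/4})$. We divide by $\rho_n$, pass to the limit, and integrate the mixed terms by parts. This yields (28), and so $\hat\varphi=\varphi_z$.

On the other hand, (22) implies $\|\hat\varphi(t)\|\le Ce^{-(\mu+\kappa)t}$ for $t\ge t_0$. This contradicts $\ell z\ne0$. □

Since $\mathbf V$ is dense in $\mathbf H$, every ball centered at zero contains regular data. With (19) we arrive at the following formula.

**Corollary 4.4.** *For every $R>0$, as $\beta\to0$,*

$$\sup\{T(u):u\text{ solves }(\mathrm P_\beta),\ \|y_0\|_{\mathbf V}\le R\}=\frac1\mu\log\frac1\beta+O(1).$$

**Remark 4.5.** If $\omega=\Omega$ and $\alpha>0$, then $\mu=(\lambda_1^2+1/\alpha)^{1/2}$. The case $\omega=\Omega$, $\alpha=0$, $\sigma=2$ is excluded by (G), and there $T$ stays bounded as $\beta\to0$. Indeed, (13) and (14) do not use (G), and now $\|\varphi\|\le\beta+E/\gamma$. Hence $N\le C(\beta E^{1/2}+E^{3/2})$ and $-N'\ge C^{-1}\min\{N^2/\beta^2,N^{2/3}\}$. Thus $N$ falls below $\beta^2$ in bounded time, and the last paragraph of the proof of Theorem 3.4 applies.

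## 5. Detailed analysis for $\alpha=0$ and $\sigma=2$

In this case the minimum property gives, for almost all $t$,

$$-(u,\varphi)=\|u\|\,p,\qquad p\ge\beta\ \text{ if }u\ne0,\qquad p\le\beta\ \text{ if }\|u\|<\gamma.\tag{29}$$

We consider the saturated and the singular times,

$$I_\gamma=\{t\in I:\|u(t)\|=\gamma\},\qquad I_{\rm sing}=\{t\in I:0<\|u(t)\|<\gamma\}.$$

The symmetric difference of sets is denoted by $\triangle$.

**Theorem 5.1.** *Let $\alpha=0$ and $\sigma=2$, assume* (G) *and* (N)*, and let $y_0$ be regular. Then there exist $C,\beta_0>0$ such that every solution $u$ of $(\mathrm P_\beta)$ with $0<\beta<\beta_0$ satisfies, with $T=T(u)$,*

$$\big|I_\gamma\,\triangle\,(0,\tfrac38T)\big|+\big|I_{\rm sing}\,\triangle\,(\tfrac38T,T)\big|\le C.\tag{30}$$

*Moreover, for $\frac38T\le t\le T-C$,*

$$C^{-1}e^{-\frac85\mu(t-\frac38T)}\le\int_t^{t+1}\|u\|\,d\tau\le Ce^{-\frac85\mu(t-\frac38T)}.\tag{31}$$

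*Proof.* The constants may now depend on $y_0$. By (19) and (26), we have $|T-t_\beta|\le C$ and $\|c\|\ge1/C$ for small $\beta$. It is therefore enough to work in $I_0=(t_0,t_\beta)$. With $v$ and $F$ as in (24), we set

$$s=\tfrac38T,\qquad b=\frac{a^{8/3}}\beta,\qquad f=1+\frac{\|F\|}a,\qquad z=GF,\qquad r=\|v-Az\|.$$

The function $b(t)$ lies between two positive constant multiples of $e^{-\frac83\mu(t-s)}$. By (3), (11) and (23),

$$\|g\|\le C\|y\|^{1/2}\|y\|_{\mathbf V}^{1/2}\|A\varphi\|\le Ca^{3/2},\qquad\int_{I_0\cap(t,t+1)}f^2\le C\quad\forall t.\tag{32}$$

Let $\vartheta(t)=\epsilon(t)+e^{-\kappa|t-s|}$. For fixed $k,C_1>0$, Chebyshev's inequality and (32) give

$$\big|\{t\in I_0:C_1f^k\vartheta\ge1\}\big|\le\int_{I_0}f^2(C_1\vartheta)^{2/k}\,dt\le C.\tag{33}$$

*Step I - The energy of the boundary layer.* Put $\zeta=\varphi-z$. Then $\chi_\omega\zeta=\chi_\omega\varphi$ and $A\zeta=v-Az+g$. By (24),

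$$(v-Az,A\zeta)=(u,\varphi)+(F,\zeta)-(Az,A\zeta).$$

With (29) and (6) we obtain

$$r^2+\|u\|p\le r\|g\|+Caf\,p^{1/4}(r+\|g\|)^{3/4}.$$

Young's inequality and (32) lead to

$$r^2+\|u\|p\le C\big(a^3+(af)^{8/5}p^{2/5}\big).\tag{34}$$

*Step II - Upper bound after time $s$.* If $t\ge s$, then $b\le C$. If $u(t)\ne0$, then $p\ge\beta$. Dividing (34) by $p$, we get

$$\|u\|\le C\big(a^{1/3}b+f^{8/5}b^{3/5}\big)\le Cf^{8/5}b^{3/5}\qquad\text{a.e. in }(s,t_\beta).$$

Together with (32), this proves the upper bound in (31) and

$$\gamma\,|I_\gamma\cap(s,T)|\le\int_s^T\|u\|\,dt\le C.\tag{35}$$

*Step III - A lower bound.* By (22) and (25), $\|z-ac\|\le Ca\epsilon$. By (5), $\|z-ac\|_{\mathbf H^4(O_1)}\le Caf$. Hence (4) gives

$$\|\Delta(z-ac)\|_{\mathbf L^2(S)}\le Ca\epsilon^{3/8}f^{5/8}.$$

Condition (N) and $\dim\mathcal E<\infty$ imply $\|\Delta c\|_{\mathbf L^2(S)}\ge1/C$. Therefore, for a sufficiently large $C_1$, we have $\|\Delta z\|_{\mathbf L^2(S)}\ge a/C$ on

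$$I_1=\{t\in I_0:C_1f^{5/3}\epsilon<1\}.$$

By (33), $|I_0\setminus I_1|\le C$. On $I_1$, estimates (7) and (24) give $a^4\le Cr^3(\|u\|+af)$.

If in addition $\|u(t)\|<\gamma$, then $p\le\beta$, and (34) yields $r\le Ca^{4/3}(a^{1/6}+f^{4/5}b^{-1/5})$. Consequently

$$1\le Cf^{12/5}\big(a^{1/2}+b^{-3/5}\big)(\|u\|+af)\qquad\text{a.e. in }I_1\setminus I_\gamma.\tag{36}$$

*Step IV - Saturation before time $s$.* For $t\le s$, and with $\kappa\le\mu/2$, the right-hand side of (36) is at most $Cf^{17/5}\vartheta$. Thus (33) shows that $|(0,s)\setminus I_\gamma|\le C$.

*Step V - The singular phase.* For $t\ge s$ we have $a^{1/2}\le Cb^{-3/5}$. Since $ab^{-3/5}=(\beta/a)^{3/5}$, inequality (36) gives

$$\|u\|\ge b^{3/5}\big(C^{-1}f^{-12/5}-f\,e^{-\frac35\mu(t_\beta-t)}\big)\qquad\text{a.e. in }I_1\cap(s,t_\beta).\tag{37}$$

On $I_\gamma$ this holds after enlarging $C$, because $b\le C$. By (37) and (33), the set of times in $(s,T)$ at which $u$ vanishes has bounded measure. Combined with (35) and Step IV, this proves (30).

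Finally, by (32) there is a constant $C_2$ such that $f\le C_2$ on at least half of each unit interval in $I_0$. If $\beta$ is small and $s\le t\le T-C$ with $C$ large, these times in $(t,t+1)$ belong to $I_1$, and (37) gives $\|u\|\ge b^{3/5}/C$ there. This is the lower bound in (31). □

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, as $\beta\to0$,*

$$\|u\|_{L^1(I;\mathbf L^2(\omega))}=\frac{3\gamma}{8\mu}\log\frac1\beta+O(1),\qquad\inf(\mathrm P_\beta)=\inf(\mathrm P_0)+\frac{3\gamma}{8\mu}\,\beta\log\frac1\beta+O(\beta).$$

*Proof.* The first formula follows from (30) and (35). The function $\beta\mapsto\inf(\mathrm P_\beta)$ is concave, and it is continuous at zero by (27). Wherever it is differentiable, its derivative equals $\|u\|_{L^1(I;\mathbf L^2(\omega))}$ for any solution $u$. It remains to integrate the first formula. □

**Remark 5.3.** Steps I and II do not use (N), so $|I_\gamma|\le\frac38T+C$ holds for regular data without this condition. We have not proved that the regular data are dense in $\mathbf V$, nor that (N) holds for every $\omega\Subset\Omega$. Theorem 5.1 describes $I_\gamma$ and $I_{\rm sing}$ up to sets of bounded measure and does not bound the number of switchings.

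## 6. Appendix

Every $\zeta\in\mathbf D$ has a stream function, that is, $\zeta=\nabla^\perp\Theta$ with $\Theta\in H^3(\Omega)$. If $\zeta$ has compact support in $\Omega$, then $\Delta\zeta\in\mathbf H$, and hence

$$(Az,A\zeta)=\nu^2(\Delta z,\Delta\zeta)\qquad\forall z\in\mathbf D.\tag{38}$$

*Proof of Lemma 2.2.* Clearly $\|Az\|\le C\|F\|$. Testing with divergence free fields supported in $O$, and using (38) and De Rham's theorem, we get

$$\nu^2\Delta^2z+\nabla\pi=F\quad\text{in }O.\tag{39}$$

Write $z=\nabla^\perp\Psi$. Then $\nu^2\Delta^3\Psi=\operatorname{curl}F\in H^{-1}(O)$. Near each component of $S$ we normalize $\Psi$ to vanish on the side of $\omega$. Since $\Psi\in H^3(\Omega)$, the traces of $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$ on that component are zero.

On a bounded smooth set, $\Delta^3:H^{3+k}\cap H_0^3\to H^{k-3}$ is an isomorphism for $k=0,1,2$; see [11, Chapter 2]. We apply this, first with $k=1$ and then with $k=2$, to products of $\Psi$ with cut-off functions in a collar slightly larger than $O_1$. The result is $\|\Psi\|_{H^5(O_1)}\le C\|F\|$, which proves (5). By (39) we may also assume that $\|\pi\|_{H^1(O_1)}\le C\|F\|$.

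The expression $\xi(\zeta)=(F,\zeta)-(Az,A\zeta)$ vanishes on $\mathbf Z$. We may therefore replace $\zeta=\nabla^\perp\Theta$ by $\tilde\zeta=\nabla^\perp(\eta\Theta)$, where $\eta$ is smooth, equals one near $\omega\cup S$, and vanishes near $O\setminus O_1$. By (G), either $\tilde\zeta$ or $z$ has compact support in $\Omega$, so (38) applies. Let $n$ be the outer normal of $O$. Green's formula in $O_1$ and (39) give

$$\xi(\zeta)=\int_\omega F\cdot\zeta\,dx+\int_S\big(\pi\,\zeta\cdot n-\nu^2\Delta z\cdot\partial_n\zeta+\nu^2\partial_n\Delta z\cdot\zeta\big)\,dS.$$

The traces of $\pi$, $\Delta z$ and $\partial_n\Delta z$ are bounded in $L^2(S)$ by $C\|F\|$. The traces of $\zeta$ and $\nabla\zeta$ can be taken from $\omega_1$. Thus (4) with $k=2$ proves (6).

Finally, $Az=-\nu\Delta z+\nabla\pi_0$, where $\pi_0$ is harmonic in $\Omega$ and $\|\nabla\pi_0\|\le C\|F\|$. By interior estimates for $\pi_0$ and by (5), the function $v-Az$ is bounded by $C(\|Av\|+\|F\|)$ in both $\mathbf H^2(O_1)$ and $\mathbf H^2(\omega_1)$. Its jump across $S$ equals $\nu\Delta z$. Applying (4) with $j=0$ and $k=2$ on both sides of $S$, we obtain (7). □

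*Proof of Lemma 2.3.* Let $e=\nabla^\perp\Psi\in\mathcal E$. Then $\nu^2\Delta^3\Psi=\mu^2\Delta\Psi$ in $O$, so $e$ is analytic in $O$ and smooth up to $S$. Both $e$ and $\nabla e$ vanish on $S$. Hence $\Delta e=0$ on $S$ implies $\nabla^2e=0$ on $S$.

Let $O\Subset\Omega$, and suppose that $\Delta e=0$ on $S$. Then $e\in\mathbf H^3(\Omega)$ has compact support, and the Rellich multiplier $\zeta=(x\cdot\nabla)e$ belongs to $\mathbf Z$. Integration by parts gives $(\Delta e,\Delta\zeta)=\|\Delta e\|^2$ and $(e,\zeta)=-\|e\|^2$. The eigenvalue equation and (38) yield $\nu^2\|\Delta e\|^2=-\mu^2\|e\|^2$. Therefore $e=0$.

Now let $\omega\Subset\Omega$ with $O$ connected. Choose $s_0$ so that, for $0<s<s_0$, the region $\omega_s$ satisfies (G) and $\Omega\setminus\bar\omega_s$ is connected. Denote by $\Lambda(s)$ the value of $\mu^2$ for $\omega_s$. The function $\Lambda$ is nondecreasing, and it is left continuous by weak compactness of the normalized minimizers in $\mathbf D$. It is even strictly increasing. Otherwise a minimizer for some $s'>s$ would be an eigenfunction for $s$ vanishing in $\omega_{s'}\setminus\bar\omega_s$, which contradicts analyticity.

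Let $e=\nabla^\perp\Psi$ be a normalized first eigenfunction for $\omega_s$. Up to a locally constant function, $\Psi=O(\operatorname{dist}(x,\omega_s)^k)$ with $k=3$, and with $k=4$ if $\Delta e=0$ on $\partial\omega_s$. Cutting this difference off between the distances $h$ and $2h$, we obtain $e_h\in\mathbf D$ which vanishes in $\omega_{s+h}$ and satisfies $\|A(e_h-e)\|^2=O(h^{2k-5})$. The eigenvalue equation gives

$$\|Ae_h\|^2-\Lambda(s)\|e_h\|^2=\|A(e_h-e)\|^2-\Lambda(s)\|e_h-e\|^2.$$

Hence $0\le\Lambda(s+h)-\Lambda(s)=O(h^{2k-5})$. Thus $\Lambda$ is continuous, and its right derivative vanishes at every $s$ for which (N) fails. If (N) failed on an interval, $\Lambda$ would be constant there, which is impossible. □
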